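# A Sharp Threshold for the Conditioning of Rounded Haar Orthogonal Matrices, with Application to QrMads Polling Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** QrMads turns an $n\times n$ orthogonal matrix into integer poll directions by scaling each column to $\ell_\infty$-norm $\alpha$ and rounding. The known guarantee that these directions form a basis needs $\alpha$ of order $n$. We show that this order is necessary in the worst case, but that for a Haar distributed matrix there is a sharp threshold at $\alpha=c_*\sqrt{\log n}$, where $c_*\approx0.470$. If $\alpha$ exceeds the threshold by a fixed factor then, with probability tending to one, the normalized directions have bounded condition number and a cosine measure of optimal order. At or below the threshold both properties fail. The transition occurs when rounding turns a typical column by $45^\circ$. The proof finds the limits of both extreme singular values when a nonlinear odd function from a class containing rounding and the sign is applied to the scaled entries of a Haar matrix. In particular, the condition number of the matrix of signs converges in probability to an explicit constant, about $16.91$.

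**Keywords** Mesh adaptive direct search (Mads) algorithms · Cosine measure · Random orthogonal matrices · Extreme singular values

## 1 Introduction

In [1], Audet and Dennis proposed the Mesh Adaptive Direct Search (Mads) algorithms, whose poll directions must positively span $\mathbb R^n$ and lead to points of a mesh. OrthoMads [2] meets both requirements with integer Householder matrices. Van Dyke and Asaki [3] observed that the resulting directions gather near the coordinate axes in high dimension. Their instance, QrMads, takes a random orthogonal matrix, scales each column to an integer $\ell_\infty$-norm $\alpha$, and rounds. Here $\alpha$ is the ratio of the poll size to the mesh size.

Rounding can destroy linear independence. It is proved in [3] that it does not when $\alpha>\sqrt{n^2-n}/2$, and QrMads refines its mesh in advance so that this always holds. That argument allows all the rounding errors to act together, and it does not say how close to orthogonal a typical rounded basis is.

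This paper asks how coarse the mesh can be before the rounded basis degenerates. We answer the question for a Haar orthogonal matrix, which is what QrMads generates in the limit of a fine partition of the sphere. When $\alpha/\sqrt{\log n}$ has a finite positive limit, the largest and smallest singular values of the normalized basis converge in probability to explicit constants. These depend only on the angle by which rounding turns a typical column, and the smaller one is positive exactly when that angle is less than $45^\circ$. This gives a sharp threshold at $\alpha\approx0.470\sqrt{\log n}$. The same threshold decides whether the cosine measure [4] has order $n^{-1/2}$, the best possible order for $2n$ directions [5].

The closest earlier results concern Gaussian equivalence, the principle that an entrywise nonlinearity acts like a linear map plus independent noise. Speicher and Wendel [6] proved it for the limiting eigenvalue distribution of symmetric orthogonally invariant matrices, and related limits for Haar frames are studied in [7]. Our limiting distribution is the one this principle predicts. However, a limiting distribution cannot exclude a single small singular value, and our contribution is to control the extremes. Fan and Montanari [8] found the limiting spectral norm of kernel matrices built from independent entries. Here the columns are dependent, the function is discontinuous, and each column has its own random scale.

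There is also a connection with approximately Hadamard matrices. Dong and Rudelson [9] constructed $\pm1$ matrices of bounded condition number in every dimension. Alexeev, Jasper, and Mixon [10] obtained condition number $1+o(1)$ by independent randomized rounding of specially constructed flat orthogonal matrices, and Clément and Steinerberger [11] studied the signs of the Fourier basis. We find that the signs of most orthogonal matrices already have bounded condition number.

Our method builds on the barrier argument of Batson, Spielman, and Srivastava [12]. It was adapted to independent random columns by Srivastava and Vershynin [13] and made sharp by Chafaï and Tikhomirov [14]. To treat dependent columns, we add a second potential on the subspace from which the next column is drawn.

The results have limits. The probabilistic statements concern one poll as $n\to\infty$, and we make no claim about the performance of a complete run. Below the threshold we prove ill-conditioning, but we do not decide whether the matrix is typically nonsingular.

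Section 2 gives the definitions and treats the worst case. Sections 3 and 4 contain the estimates for Haar columns and the barrier argument. Section 5 finds the limits of the singular values, and Sect. 6 applies them to QrMads.

## 2 Rounded Bases

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors entrywise. The variable $Z$ is standard normal, and $\|f\|_2^2:=\mathbb Ef(Z)^2$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$, and logarithms are natural.

**Definition 2.1** For an orthogonal matrix $Q=[q_1\cdots q_n]$ and a positive integer $\alpha$, let $H$ have columns

$$h_j:=\operatorname{round}\bigl(\alpha q_j/\|q_j\|_\infty\bigr),$$

with ties rounded away from zero, and let $\overline H$ have columns $h_j/\|h_j\|$. The poll directions are $D:=[\,H\ \ -H\,]$, and their cosine measure is

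$$\operatorname{cm}(D):=\min_{\|x\|=1}\|\overline H^Tx\|_\infty .$$

In the notation of [3], $\alpha=2^{|\ell_k|+2\ell_n}$. We will use the bounds

$$\sigma_{\min}(\overline H)\le\sqrt n\,\operatorname{cm}(D)\le\Bigl(\tfrac1n\|\overline H^{-1}\|_F^2\Bigr)^{-1/2},\tag{1}$$

where the right side is zero if $H$ is singular. The first follows from $\|y\|\le\sqrt n\|y\|_\infty$. For the second, take $x=\overline H^{-T}y$ with $y$ uniform on $\{\pm1\}^n$. Then $\|\overline H^Tx\|_\infty=1$ and $\mathbb E\|x\|^2=\|\overline H^{-1}\|_F^2$.

By [3], $H$ is nonsingular for every $Q$ when $\alpha\ge n/2$. In the worst case, this cannot be improved by more than a factor of about two.

**Proposition 2.1** *If $n\ge4\alpha+3$, then $H$ is singular for a nonempty open set of orthogonal matrices.*

*Proof* First let $n=4\alpha+3$. Let $\Pi$ be the cyclic shift and $S:=\sum_{k=1}^{\alpha}(\Pi^{-k}-\Pi^k)$. Since $S$ is skew-symmetric and $S\mathbf 1=0$, the matrix

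$$Q:=e^{S/(\alpha n)}\bigl(I-\tfrac2n\mathbf 1\mathbf 1^T\bigr)=I+\tfrac1{\alpha n}S-\tfrac2n\mathbf 1\mathbf 1^T+E$$

is orthogonal. The entries of $S^k$ are at most $(2\alpha)^{k-1}$ in absolute value, so $|E_{ij}|\le2/(\alpha n^2)$. As $n\ge7$, we have $\|q_j\|_\infty=Q_{jj}>2/3$. For $i\ne j$,

$$\Bigl|2\alpha Q_{ij}+Q_{jj}-\frac{1+2S_{ij}}n\Bigr|\le\frac6{n^2}<\frac1n .$$

Hence $\alpha Q_{ij}/Q_{jj}$ lies in $(-1,-1/2)$ if $S_{ij}=-1$, and in $(-1/2,0)$ otherwise. Thus $H=\alpha I-\sum_{k=1}^\alpha\Pi^k$ and $H\mathbf 1=0$. For larger $n$, append an identity block. There are no ties, so $H$ is constant near $Q$. □

From now on $Q$ is Haar distributed on $O(n)$.

*Note 2.1* QrMads obtains $Q$ from the QR decomposition of a partition center augmented by a random orthogonal matrix, which we take to be independent and Haar. If the center is replaced by a uniform unit vector, then $Q$ is Haar up to column signs, which do not affect the poll. For fixed $n$, a uniformly chosen center of the equal area partition with $N$ regions converges in law to a uniform vector, by the diameter bound [3, (4)]. Since $H$ takes finitely many values and is locally constant almost everywhere, the law of the poll converges in total variation. Our conclusions about singular values and cosine measures therefore hold for partition centers if $N$ grows fast enough with $n$. We do not claim this for the values of $N$ tested in [3].

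**Definition 2.2** A function $f$ with $\|f\|_2>0$ is *admissible* if it is a linear function plus an odd, bounded Borel function that is continuous almost everywhere. For $\tau>0$ put

$$f_\tau(x):=\frac{f(\tau x)}{\|f(\tau\,\cdot)\|_2},\qquad a(\tau):=\mathbb E[Zf_\tau(Z)],\qquad b(\tau):=\sqrt{1-a(\tau)^2}.$$

Both rounding and the sign are admissible. By the law of large numbers, $a(\tau)$ is the limiting cosine of the angle between $q_1$ and $f(\tau\sqrt n\,q_1)$.

For $0<a<1$ and $b=\sqrt{1-a^2}$, let $\nu_a$ be the limiting eigenvalue distribution of $XX^*$, where $X=aI+bG/\sqrt n$ and $G$ has independent standard normal entries. This law is known from the proof of the circular law [16, 17]. It depends continuously on $a$, and its support is $[\sigma_-(a)^2,\sigma_+(a)^2]$, where

$$\sigma_+(a)^2=\frac{(r+3)^3}{(r+1)(r^2+7)},\qquad \sigma_-(a)^2=\frac{\max\{r-3,0\}^3}{(r-1)(r^2+7)},\qquad r:=\sqrt{1+\frac{8a^2}{b^2}}.\tag{2}$$

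Thus $\sigma_-(a)>0$ exactly when $a>b$. For $\lambda<0$, the transform $z=\int(\lambda-x)^{-1}d\nu_a(x)$ satisfies

$$\lambda=\Lambda(z):=\frac1{z(1-b^2z)}+\frac{a^2}{(1-b^2z)^2}.\tag{3}$$

## 3 Estimates for Haar Columns

In [15, Proposition 9], Barthe, Cordero-Erausquin, Ledoux, and Maurey proved that nonnegative measurable functions on the sphere satisfy

$$\mathbb E\prod_{j=1}^n\varphi_j(q_j)\le\prod_{j=1}^n\bigl(\mathbb E\varphi_j(q_j)^2\bigr)^{1/2}.\tag{4}$$

They state this on $SO(n)$, and changing the sign of one column extends it to $O(n)$. We use it to bound discontinuous errors. For $0<\delta\le1$ let

$$\Omega(\delta):=\sup_{s>0}s^{-2}\log\bigl(1+\delta(\cosh s-1)\bigr).$$

Then $\Omega(1)=1/2$. Also $\Omega(\delta)\to0$ as $\delta\to0$, because the quotient is at most $1/s$ and tends to zero uniformly on bounded intervals.

**Lemma 3.1** *Let $\phi:\mathbb S^{n-1}\to[-1,1]^n$ be measurable, commute with signed permutations of the coordinates, and satisfy $\|\phi(q)\|^2\le\delta n$ for all $q$. Then, with probability at least $1-e^{-n}$,*

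$$\bigl\|[\phi(q_1)\cdots\phi(q_n)]\bigr\|\le14\sqrt{\Omega(\delta)\,n}.$$

*Proof* Given the multiset $\{y_1,\dots,y_n\}$ of its absolute values, $\phi(q_1)$ is a uniformly signed and permuted copy of $y$. The coordinates of a uniformly permuted vector are negatively associated [19]. In particular, the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of their means. We also have $\cosh(sy)-1\le y^2(\cosh s-1)$ for $|y|\le1$. Hence

$$\mathbb Ee^{\langle x,\phi(q_1)\rangle}\le\mathbb E\prod_i\frac1n\sum_l\cosh(x_iy_l)\le e^{\Omega(\delta)\|x\|^2}.$$

Call the matrix $E$. For unit vectors $x,x'$, inequality (4) gives $\mathbb E\exp(\lambda x^TEx')\le\exp(2\Omega(\delta)\lambda^2)$. So $x^TEx'>\sqrt{48\Omega(\delta)n}$ has probability at most $e^{-6n}$. Finally, $\|E\|$ is at most twice the maximum of $x^TEx'$ over a $1/4$-net with at most $9^n$ points, and $81^ne^{-6n}\le e^{-n}$. □

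We next consider smooth functions. Let $\mathcal S$ be the space of sums of a linear function and an odd $C^\infty$ function of compact support. Fix $\psi_0,\dots,\psi_p\in\mathcal S$, orthonormal for $\|\cdot\|_2$, with $p\ge1$ and $\psi_0(x)=x$. Put

$$u_l(q):=n^{-1/2}\psi_l(\sqrt n\,q),\qquad U(q):=[u_0(q)\cdots u_p(q)],\qquad U_j:=U(q_j).$$

Thus $u_0(q)=q$, and each $u_l$ is $C$-Lipschitz. Coordinates in $\mathbb R^{p+1}$ are indexed from $0$.

Let $\mathcal F_k$ be generated by $q_1,\dots,q_k$, and let $P_k:=I-\sum_{j\le k}q_jq_j^T$. Given $\mathcal F_k$, each later column is uniform on the unit sphere of the range of $P_k$. On the unit sphere of a $d$-dimensional space, an $L$-Lipschitz function satisfies [18]

$$\mathbb P\bigl(|\varphi-\mathbb E\varphi|>t\bigr)\le2e^{-cdt^2/L^2}.\tag{5}$$

Fix $\varepsilon>0$. Call an orthogonal projection $P$ of rank $d\ge\varepsilon n$ *flat* if every entry of $(n/d)P-I$ is at most $n^{-2/5}$ in absolute value. For a unit vector $x$, the variable $x^TP_kx$ is the sum of squares of $n-k$ coordinates of the uniform vector $Q^Tx$. Apply (5) with $x=e_i$ and $x=(e_i\pm e_j)/\sqrt2$. A union bound shows that w.h.p. all $P_k$ with $k\le(1-\varepsilon)n$ are flat.

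**Lemma 3.2** *Let $P$ be flat of rank $d$, let $q$ be uniform on the unit sphere of its range, and let $U=U(q)$. For $A\succeq0$ put*

$$\Gamma(A):=\operatorname{diag}\bigl(\operatorname{tr}(AP)/d,\ \operatorname{tr}A/n,\dots,\operatorname{tr}A/n\bigr).$$

*The following hold uniformly in $P$ and $A$.*

(a) $\|\mathbb E\,U^TAU-\Gamma(A)\|\le o(1)\operatorname{tr}A/n$.

(b) $\mathbb E(\operatorname{tr}U^TAU)^2\le C(\operatorname{tr}A/n)^2$.

(c) *If $\operatorname{tr}A\le9n$ and $\|A\|\le2n^{2/3}$, then $\|U^TAU-\Gamma(A)\|\le o(1)$ with probability at least $1-n^{-2}$.*

*Proof* Let $Y$ be a centered Gaussian vector with covariance $(n/d)P$. We may write $Y=\rho\sqrt n\,q$, where $\rho>0$ is independent of $q$ and $\mathbb E(\rho-1)^2=O(1/n)$. The coordinates of $Y$ have variances $1+o(1)$ and correlations $O(n^{-2/5})$. Odd functions have only odd Hermite coefficients, so Mehler's formula gives, for $i\ne j$,

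$$\mathbb E\,\psi_l(Y_i)\psi_{l'}(Y_j)=\mathbb E\psi_l'(Y_i)\,\mathbb E\psi_{l'}'(Y_j)\,\tfrac ndP_{ij}+O(n^{-6/5}).$$

The matrix of remainders has norm $O(n^{-1/5})$. Uniformly in $i$, we have $\mathbb E\psi_l'(Y_i)\to\mathbb E[Z\psi_l(Z)]=\delta_{l0}$ and $\mathbb E\,\psi_l(Y_i)\psi_{l'}(Y_i)\to\delta_{ll'}$. Therefore, up to $o(1)$ in spectral norm, the matrix $\mathbb E\,\psi_l(Y)\psi_{l'}(Y)^T$ equals $(n/d)P$ if $l=l'=0$, equals $I$ if $l=l'>0$, and vanishes if $l\ne l'$.

Since $\psi_l'(x)$ and $x\psi_l''(x)$ are bounded, $x\mapsto\psi_l(\rho x)-\psi_l(x)$ is $C|\rho-1|$-Lipschitz. For a unit vector $y$ and fixed $\rho$, the function $\langle y,\psi_l(Y)-\psi_l(\sqrt n\,q)\rangle$ of $q$ is thus odd and $C|\rho-1|\sqrt n$-Lipschitz. By (5) and averaging over $\rho$, its mean square is $O(1/n)$. By the Cauchy–Schwarz inequality, $n\,\mathbb E\,u_lu_{l'}^T$ has the same approximations as above. This proves (a).

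For a unit vector $x\in\mathbb R^{p+1}$, the function $\|A^{1/2}U(q)x\|$ is $C\|A\|^{1/2}$-Lipschitz, and its mean square is given by (a). Since $\|A\|\le\operatorname{tr}A$, inequality (5) gives (b). Under the assumptions of (c), this function is within $n^{-1/12}$ of its root mean square, except with probability $Ce^{-cn^{1/6}}$. Polarization gives (c). □

## 4 Constructing a Barrier

For a symmetric matrix $W\prec I$, write $K(W):=(I-W)^{-1}-I$. The first lemma is a case of the operator Jensen inequality. It allows $W$ to be indefinite.

**Lemma 4.1** *Let $M\succ0$, $R=M^{-1}$, $U^TRU\preceq I$, and $W\prec I$. Then $M-UWU^T\succ0$ and*

$$(M-UWU^T)^{-1}\preceq R+RU\,K(W)\,U^TR.$$

*Proof* The matrix $V:=R^{1/2}U$ is a contraction, so

$$I-VWV^T=(I-VV^T)+V(I-W)V^T\succ0.$$

Moreover,

$$\begin{bmatrix}I-VWV^T&I\\ I&I+VK(W)V^T\end{bmatrix}=\begin{bmatrix}1&1\\1&1\end{bmatrix}\otimes(I-VV^T)+\begin{bmatrix}V(I-W)V^T&VV^T\\ VV^T&V(I-W)^{-1}V^T\end{bmatrix}$$

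is positive semidefinite. Taking a Schur complement gives $(I-VWV^T)^{-1}\preceq I+VK(W)V^T$. Multiply on both sides by $R^{1/2}$. □

The next proposition is the main step. By Lemma 3.2, the mean of $U^TAU$ depends on the subspace available to the next column only through its $(0,0)$ entry, to leading order. The hypothesis on $K_*$ removes this dependence.

**Proposition 4.1** *Let $\mathcal W$ be a fixed finite set of symmetric matrices $W\prec I$ of order $p+1$. Let $W_*\in\mathcal W$, and suppose that $K_*:=K(W_*)$ has $(0,0)$ entry zero. Let $W_j=W^{(n)}(q_j)$ for measurable maps $W^{(n)}:\mathbb S^{n-1}\to\mathcal W$ with $\pi_n:=\mathbb P(W_1\ne W_*)\to0$. Then, for every $\eta>0$, w.h.p.*

$$\sum_{j=1}^nU_jW_jU_j^T\preceq(1+\operatorname{tr}K_*+\eta)I.$$

*Proof* We first treat $m\le(1-\varepsilon)n$ columns. Put $s:=(\operatorname{tr}K_*+\eta)/n$, $T:=n^{2/3}$, and $M_0:=(1+\eta)I$. Define

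$$M_{k+1}':=M_k+sI-U_{k+1}W_{k+1}U_{k+1}^T,$$

and obtain $M_{k+1}$ by raising to $1/T$ every eigenvalue of $M_{k+1}'$ below $1/T$. Let $R_k:=M_k^{-1}$ and $\widetilde R_k:=(M_k+sI)^{-1}$. Since $|s|T\to0$, scalar calculus gives

$$(1-o(1))R_k\preceq\widetilde R_k\preceq(1+o(1))R_k,\qquad \widetilde R_k\preceq R_k-s\widetilde R_k^2.\tag{6}$$

The two potentials are

$$\Phi_k:=\frac{\operatorname{tr}R_k}n,\qquad\Psi_k:=\frac{\operatorname{tr}(R_kP_k)}{n-k}.$$

Both start at $1/(1+\eta)=:1-2\rho$.

Call $k$ *regular* if the following three conditions hold:

- $P_k$ is flat;
- $\Phi_k,\Psi_k\le1-\rho$;
- $\mathbb P(W_{k+1}\ne W_*\mid\mathcal F_k)\le\sqrt{\pi_n}$.

The last probability equals $\mathbb P(W_n\ne W_*\mid\mathcal F_k)$, which is a nonnegative martingale with mean $\pi_n$. By the maximal inequality, w.h.p. the third condition holds for all $k\le m$. By Markov's inequality, w.h.p. only $o(n)$ indices have $W_j\ne W_*$.

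If $k$ is regular, then Lemma 3.2(c) and (6) show that, with conditional probability at least $1-n^{-2}$,

$$U_{k+1}^T\widetilde R_kU_{k+1}=\operatorname{diag}(\Psi_k,\Phi_k,\dots,\Phi_k)+o(1)\preceq I.\tag{7}$$

Here the error is bounded by a fixed deterministic null sequence. Call step $k+1$ *good* if (7) holds. Let $\kappa$ be the first $k\le m$ such that $k$ is not regular or step $k$ is not good, and let $\kappa=m$ if there is none. This is a stopping time. With probability at least $1-1/n$, all the steps $1,\dots,\kappa$ are good.

Let $k<\kappa$, write $U=U_{k+1}$ and $q=q_{k+1}$, and put

$$Y_k:=\widetilde R_k\bigl(UK(W_{k+1})U^T-sI\bigr)\widetilde R_k .$$

If step $k+1$ is good, then Lemma 4.1 and (6) give $M_{k+1}'\succ0$ and

$$R_{k+1}\preceq(M_{k+1}')^{-1}\preceq R_k+Y_k.\tag{8}$$

In particular, $\Phi_{k+1}\le\Phi_k+\operatorname{tr}Y_k/n$. For the second potential, $P_{k+1}=P_k-qq^T$ gives the identity

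$$\frac{\operatorname{tr}((R_k+Y_k)P_{k+1})}{n-k-1}=\Psi_k+\frac{\operatorname{tr}(Y_kP_k)+\Psi_k-q^TR_kq-q^TY_kq}{n-k-1}.\tag{9}$$

By (6) and (7), we have $q^TR_kq=\Psi_k+o(1)$ and $|s|\,\|\widetilde R_kq\|^2\le2|s|T\,q^T\widetilde R_kq=o(1)$. It follows that

$$q^TY_kq=\Psi_k^2\,K(W_{k+1})_{00}+o(1).$$

Therefore, on a good step,

$$\Psi_{k+1}\le\Psi_k+\frac{\operatorname{tr}(Y_kP_k)}{n-k-1}+\frac Cn\mathbf 1\{W_{k+1}\ne W_*\}+o(1/n).\tag{10}$$

Next we bound the sums of the trace terms. Each of $\operatorname{tr}Y_k$ and $\operatorname{tr}(Y_kP_k)$ has the form

$$X_k=\operatorname{tr}\bigl(K(W_{k+1})U^TAU\bigr)-s\operatorname{tr}A,$$

with $A=\widetilde R_k^2$ or $A=\widetilde R_kP_k\widetilde R_k$. On $\{k<\kappa\}$, this matrix is $\mathcal F_k$-measurable and positive semidefinite, and $\operatorname{tr}A\le CTn$. By Lemma 3.2(b) and the Cauchy–Schwarz inequality, replacing $K(W_{k+1})$ by $K_*$ changes the conditional mean of $X_k$ by at most $C\pi_n^{1/4}\operatorname{tr}A/n$. Since $(K_*)_{00}=0$, Lemma 3.2(a,b) gives, for large $n$,

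$$\mathbb E(X_k\mid\mathcal F_k)\le-\frac\eta2\,\frac{\operatorname{tr}A}n,\qquad\operatorname{Var}(X_k\mid\mathcal F_k)\le CT\,\frac{\operatorname{tr}A}n.\tag{11}$$

Set $X_k=0$ for $k\ge\kappa$.

The Dubins–Savage inequality [20] concerns adapted variables $X_k$ with conditional means $m_k$ and conditional variances $v_k$. It states that, for $\lambda,t>0$, the probability that some partial sum of $X_k-m_k-\lambda v_k$ reaches $t$ is at most $1/(1+\lambda t)$. By (11), we have $m_k+\lambda v_k\le0$ for $\lambda=c/T$. Hence w.h.p. all partial sums of $X_k$ are below $n^{5/6}$. The same argument applies to $nX_k/(n-k-1)$.

Summing (8) and (10), we find that w.h.p. $\Phi_\kappa,\Psi_\kappa\le1-2\rho+o(1)$. Thus w.h.p. $\kappa$ is regular and step $\kappa$ is good, which forces $\kappa=m$.

We must still account for the raised eigenvalues. For $0<x<1/T$ we have $1/T-x\le T^{-2}(1/x-T)$. So (8) gives, w.h.p.,

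$$\sum_{k=1}^m\operatorname{tr}(M_k-M_k')\le T^{-2}\sum_{k=1}^m\operatorname{tr}\bigl((M_k')^{-1}-R_k\bigr)\le T^{-2}\bigl(n+n^{5/6}\bigr)\to0.$$

Each $M_k-M_k'$ is positive semidefinite, and $M_m\succ0$. Therefore, w.h.p.,

$$\sum_{j\le m}U_jW_jU_j^T\preceq\bigl(1+\eta+ms+o(1)\bigr)I.\tag{12}$$

Finally, split the $n$ indices into $L\ge2$ groups of sizes $n/L+O(1)$, and take $\varepsilon=1/(2L)$. The columns are exchangeable, so (12) holds for the complement of each group. Adding these $L$ inequalities and dividing by $L-1$ bounds the full sum by

$$\Bigl(\tfrac L{L-1}(1+\eta)+\operatorname{tr}K_*+\eta+o(1)\Bigr)I.$$

Since $L$ and $\eta$ are arbitrary, the proposition follows. □

We now choose the matrices $W$. Let $0<a<1$ and $b=\sqrt{1-a^2}$. For $z\ne0$ with $\omega:=1-b^2z>0$, and for a unit vector $v\in\mathbb R^{p+1}$, put

$$\mu:=a^2/\omega,\qquad W(v):=z\bigl(vv^T-\mu e_0e_0^T\bigr).$$

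If $F$ has columns $U_jv^{(j)}$, then $\sum_jq_jq_j^T=I$ gives

$$\sum_{j=1}^nU_jW(v^{(j)})U_j^T=z(FF^T-\mu I).\tag{13}$$

**Lemma 4.2**

(a) *If $v_0=a$, then $W(v)\prec I$, and $K=K(W(v))$ satisfies $K_{00}=0$ and $1+\operatorname{tr}K+z\mu=z\Lambda(z)$.*

(b) *Let $z_\pm:=2/(b^2(3\pm r))$, where $z_-$ is used only if $a>b$. Then $z_-<0<z_+<1/(2b^2)$ and $\Lambda(z_\pm)=\sigma_\pm(a)^2$. For $z=z_\pm$, we have $W(v)\prec I$ whenever $1-v_0^2\le2b^2$.*

*Proof* Put $\beta=\sqrt{1-v_0^2}$. The matrix $W(v)$ vanishes on the orthogonal complement of a plane containing $e_0$ and $v$. On that plane,

$$I-W(v)=\begin{bmatrix}1+z\mu-zv_0^2&-zv_0\beta\\-zv_0\beta&1-z\beta^2\end{bmatrix},\qquad\det(I-W(v))=\omega-z^2\mu(\beta^2-b^2).$$

If $\beta=b$, the determinant and the lower right entry both equal $\omega>0$. The inverse then has diagonal entries $1$ and $1/\omega+a^2b^2z^2/\omega^2$, and (a) follows.

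For (b), the inequalities for $z_\pm$ hold because $r>1$, and $r>3$ when $a>b$. The numbers $y=b^2z_\pm$ solve

$$2(a/b)^2y^2=(1-2y)(1-y).$$

Substitution gives $\Lambda(z_\pm)=b^2/(2y^2(1-y))$, which agrees with (2) because $b^2=8/(r^2+7)$. It also gives $z^2\mu b^2=(1-2y)/2$. If $\beta^2\le2b^2$, the determinant is therefore at least $1-y-(1-2y)/2=1/2$, and $1-z\beta^2>0$. □

The same potentials identify the limiting distribution.

**Proposition 4.2** *Let $v$ be a fixed unit vector with $v_0=a\in(0,1)$, and let $F=[U_1v\cdots U_nv]$. Then the empirical eigenvalue distribution of $FF^T$ converges weakly in probability to $\nu_a$.*

*Proof* Take $z<0$, and put $W=W(v)$, $K=K(W)$, and $s=\operatorname{tr}K/n$. This time let

$$M_k:=(1+ks)I-\sum_{j\le k}U_jWU_j^T .$$

Since $W\preceq|z|e_0e_0^T$, the sum is at most $|z|I$. For small $|z|$ we therefore have $\|W\|\le1/8$ and $M_k\succeq I/2$ for all $k\le n$. Define $R_k,\widetilde R_k,\Phi_k,\Psi_k$ as before. Let $\Delta_k:=|\Phi_k-1|+|\Psi_k-1|$, so that $\Delta_0=0$.

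With high probability, the conclusion of Lemma 3.2(c) holds for $\widetilde R_k$, $\widetilde R_k^2$, and $\widetilde R_kP_k\widetilde R_k$, with $U=U_{k+1}$, for all $k<m:=\lfloor(1-\varepsilon)n\rfloor$. The Woodbury formula then gives, in spectral norm,

$$R_{k+1}=R_k+Y_k+O(n^{-2}),\qquad Y_k:=\widetilde R_k\bigl(U\widehat KU^T-sI\bigr)\widetilde R_k,$$

where

$$\widehat K:=W\bigl(I-U^T\widetilde R_kU\,W\bigr)^{-1}=K+O(\Delta_k)+o(1).$$

As $K_{00}=0$, each of $\operatorname{tr}Y_k$, $\operatorname{tr}(Y_kP_k)$, and $q_{k+1}^TY_kq_{k+1}$ is $O(\Delta_k)+o(1)$. Taking traces and using (9), we obtain

$$\Delta_{k+1}\le(1+C/n)\Delta_k+o(1/n).$$

Hence $\Phi_m\to1$ in probability.

The difference $M_n-M_m$ is a multiple of $I$ of size $O(\varepsilon)$ plus a matrix of rank at most $2(n-m)$. Thus $\Phi_n-\Phi_m=O(\varepsilon)$, with a constant independent of $\varepsilon$, and so $\Phi_n\to1$ in probability. By (13) and Lemma 4.2(a), $M_n=z(\Lambda(z)I-FF^T)$. Consequently,

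$$\tfrac1n\operatorname{tr}\bigl(\Lambda(z)I-FF^T\bigr)^{-1}\to z$$

in probability, for all small $z<0$. The transform of $\nu_a$ takes every small negative value on the negative axis, and by (3) it takes the value $z$ at $\Lambda(z)$. The transforms therefore converge on an interval of the negative axis, which implies the claim. □

## 5 The Singular Values of a Rounded Haar Matrix

We can now allow a discontinuous function and a scale that varies from column to column. A vanishing proportion of the columns may have atypical scales.

**Theorem 5.1** *Let $Q$ be Haar, let $f$ be admissible, and let $\gamma>0$ satisfy $0<a(\gamma)<1$. Let $J\subset(0,\infty)$ be a compact interval containing $\gamma$, possibly a single point, on which $b(\tau)^2\le2b(\gamma)^2$. Let $\tau_n:\mathbb S^{n-1}\to(0,\infty)$ be measurable and invariant under signed permutations, and suppose that, in probability,*

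$$\tau_n(q_1)\to\gamma,\qquad\max_j\operatorname{dist}\bigl(\tau_n(q_j),J\bigr)\to0.$$

*Let $F$ have columns $f(\tau_n(q_j)\sqrt n\,q_j)$, each scaled to unit length if nonzero, and put $a=a(\gamma)$. Then, in probability, the empirical eigenvalue distribution of $FF^T$ converges weakly to $\nu_a$, and*

$$\sigma_{\min}(F)\to\sigma_-(a),\qquad\sigma_{\max}(F)\to\sigma_+(a).$$

*Proof* Write $f_\tau(x)=c_\tau x+g_\tau(x)$ with $g_\tau$ bounded. On a fixed compact neighborhood of $J$ we have $|g_\tau|\le B$ for some $B\ge1$. Moreover, $c_\tau$ is continuous in $\tau$, and so is $g_\tau$ in the norm $\|\cdot\|_2$.

Fix a small $\delta>0$. Choose a smaller compact neighborhood $J'$ of $J$ on which $b(\tau)^2\le2b(\gamma)^2+\delta$. By smoothing and compactness, there is a step function $\tau\mapsto\chi_\tau\in\mathcal S$ on $J'$, constant near $\gamma$, such that $\chi_\tau(x)=\tilde c_\tau x+\tilde g_\tau(x)$ and

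$$\|\chi_\tau\|_2=1,\qquad|\tilde c_\tau-c_\tau|\le\delta,\qquad|\tilde g_\tau|\le2B,\qquad\|\tilde g_\tau-g_\tau\|_2\le\delta .$$

Put $\chi_\tau=\chi_\gamma$ outside $J'$. Let $\psi_0,\dots,\psi_p$ be an orthonormal basis of the span of $\psi_0(x)=x$ and the finitely many functions $\chi_\tau$. Let $v(\tau)$ be the coordinate vector of $\chi_\tau$, so that $|v(\tau)_0-a(\tau)|\le2\delta$ on $J'$. Define $F_\delta$ to have columns $U_jv(\tau_n(q_j))$, and put $a_\delta:=v(\gamma)_0$.

Apply Lemma 4.2 with $a_\delta$ in place of $a$ and with $z=z_\pm$. The nonzero eigenvalues of $W(v)$ are those of a $2\times2$ matrix that depends continuously on $a_\delta$ and $v_0$ alone. The conclusion of Lemma 4.2(b) is strict, so by compactness $W(v(\tau))\prec I$ for all $\tau$ once $\delta$ is small.

Proposition 4.1 now applies with $W_*=W(v(\gamma))$. Together with (13), it shows that for every $\eta>0$, w.h.p.,

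$$z_\pm F_\delta F_\delta^T\preceq\bigl(z_\pm\sigma_\pm(a_\delta)^2+\eta\bigr)I.$$

So $\sigma_{\max}(F_\delta)$ is asymptotically at most $\sigma_+(a_\delta)$, and $\sigma_{\min}(F_\delta)$ is asymptotically at least $\sigma_-(a_\delta)$. The latter bound is trivial when $z_-$ is not used.

With high probability, all but $o(n)$ columns of $F_\delta$ equal $U_jv(\gamma)$. By Proposition 4.2 and interlacing, the eigenvalue distribution of $F_\delta F_\delta^T$ converges to $\nu_{a_\delta}$. The support of this law gives the reverse inequalities. Hence the extreme singular values of $F_\delta$ converge in probability to $\sigma_\pm(a_\delta)$.

It remains to compare $F$ with $F_\delta$. Each $q_j$ has the law of a normalized Gaussian vector. By exponential tail bounds and a union bound, the empirical distribution of the coordinates of $\sqrt n\,q_j$ converges to that of $Z$ in probability, uniformly in $j$. Its second moment is exactly one. It follows that, uniformly in $j$ and $\tau\in J'$,

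$$\tfrac1n\bigl\|f_\tau(\sqrt n\,q_j)\bigr\|^2\to1,\qquad\tfrac1n\bigl\|(g_\tau-\tilde g_\tau)(\sqrt n\,q_j)\bigr\|^2-\|g_\tau-\tilde g_\tau\|_2^2\to0\tag{14}$$

in probability. To see the uniformity in $\tau$, pass to a subsequence along which $\tau$ converges and $\tilde g_\tau$ is constant, and use the almost everywhere continuity of $f$.

With $\tau=\tau_n(q)$, let $\phi(q):=(g_\tau-\tilde g_\tau)(\sqrt n\,q)/(3B)$. Replace this vector by zero if $\tau\notin J'$ or if its squared length exceeds $\delta^2n$. By (14), w.h.p. no replacement occurs at any $q_j$. Up to right multiplication by a diagonal matrix tending to $I$, we then have

$$F=F_\delta+Q\operatorname{diag}\bigl(c_{\tau_n(q_j)}-\tilde c_{\tau_n(q_j)}\bigr)+\frac{3B}{\sqrt n}\,[\phi(q_1)\cdots\phi(q_n)].$$

Lemma 3.1 gives, w.h.p.,

$$\|F-F_\delta\|\le2\delta+42B\sqrt{\Omega(\delta^2)}.$$

This bounds the change in every singular value. Now let $\delta\to0$, and use the continuity of $\nu_a$ and $\sigma_\pm(a)$. □

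**Corollary 5.1** *If $Q$ is Haar, the condition number of the matrix $(\operatorname{sign}Q_{ij})$ converges in probability to*

$$\Bigl(\frac{r+3}{r-3}\Bigr)^{3/2}\Bigl(\frac{r-1}{r+1}\Bigr)^{1/2}\approx16.91,\qquad r=\sqrt{\frac{\pi+14}{\pi-2}}.$$

*Proof* Take $f=\operatorname{sign}$, $\tau_n\equiv1$, and $J=\{1\}$. Then $a^2=2/\pi>1/2$, and the formula follows from (2). □

## 6 The Threshold for QrMads

In this section $f=\operatorname{round}$ and $\tau_n(q)=\alpha/(\sqrt n\|q\|_\infty)$, so that $F=\overline H$. Represent each column as a normalized Gaussian vector. The usual tail bounds for Gaussian maxima show that $\sqrt n\|q_1\|_\infty/\sqrt{2\log n}\to1$ in probability. With a union bound over the columns, they also show that for every $\eta>0$, w.h.p.,

$$1-\eta\le\frac{\sqrt n\,\|q_j\|_\infty}{\sqrt{2\log n}}\le\sqrt2+\eta\quad\text{for all }j.\tag{15}$$

Some columns may thus be rounded more coarsely than a typical one, by a factor of up to $\sqrt2$. The second part of the next lemma ensures that they produce no outlying singular values.

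**Lemma 6.1** *The function $a(\tau)$ increases continuously and strictly from $0$ to $1$, so there is a unique $\gamma_*$ with $a(\gamma_*)^2=1/2$. For every $\gamma>0$ and every $\tau\in[\gamma/\sqrt2,\gamma]$, we have $b(\tau)^2\le2b(\gamma)^2$.*

*Proof* Put $t=\tau^2$, $Y=\tau Z$, $w=e^{-2\pi^2t}$, and $V(t)=\mathbb E[\operatorname{round}(Y)^2]$. Let $\vartheta(t)$ be the sum of the density of $Y$ over $\mathbb Z+1/2$. Poisson summation and Jacobi's product formula give

$$\vartheta=1+2\sum_{k\ge1}(-1)^kw^{k^2}=\prod_{k\ge1}(1-w^{2k})(1-w^{2k-1})^2 .$$

So $\vartheta$ increases strictly from $0$ to $1$.

Gaussian integration by parts gives $\mathbb E[Y\operatorname{round}(Y)]=t\vartheta$. The distributional second derivative of $(y-\operatorname{round}(y))^2$ is $2-2\sum_k\delta_{k+1/2}$. By the heat equation, $\mathbb E(Y-\operatorname{round}(Y))^2=t-2t\vartheta+V$ therefore has derivative $1-\vartheta$. Hence

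$$V'=\vartheta+2t\vartheta'>0,\qquad(t\vartheta^2)'=\vartheta V',\qquad a(\tau)^2=\frac{t\vartheta^2}V=\frac1{V(t)}\int_0^t\vartheta\,dV .$$

The last expression is a running average of $\vartheta$, and $V$ increases from $0$ to $\infty$. This proves the first assertion. At $\tau=0.3$ we have $\vartheta<2/3$ and $V\ge\mathbb P(|Z|>5/3)>0.09$, so $a^2<4/9$. Thus $\gamma_*>0.3$.

If $\gamma\le\gamma_*$, the second assertion holds because $2b(\gamma)^2\ge1$. Otherwise $\gamma/\sqrt2>0.2$, and it suffices to show that $\tau^2b(\tau)^2$ is nondecreasing for $\tau\ge0.2$. We have

$$\tau^2b(\tau)^2=\min_{x\in\mathbb R}\bigl(t-2xt\vartheta+x^2V\bigr).$$

The derivative in $t$ of the expression being minimized is

$$1-2x(\vartheta+t\vartheta')+x^2(\vartheta+2t\vartheta').$$

With $\beta=1-\vartheta$, this is nonnegative for all $x$ exactly when $|t\vartheta'-\beta|\le\sqrt\beta$. Clearly $t\vartheta'-\beta\ge-\beta\ge-\sqrt\beta$. For $\tau\ge0.2$ we have $w\le1/2$, and the alternating series give $t\vartheta'\le2w\log(1/w)$ and $\beta\ge2w-2w^4\ge7w/4$. Therefore

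$$t\vartheta'-\beta\le2w\bigl(\log(1/w)-\tfrac78\bigr)\le4e^{-23/16}\sqrt w\le\sqrt\beta .$$

This completes the proof. □

Theorem 5.1 does not cover the coarsest meshes, such as $\alpha=1$, on which the rounded columns are sparse. These need a separate argument.

**Lemma 6.2** *If $Q$ is Haar and $\alpha=o(\sqrt{\log n})$, then $\mathbb E[n\operatorname{cm}(D)^2]\to0$.*

*Proof* Let $\phi(q)$ be the normalized rounding of a uniform unit vector $q$. We first show that

$$\langle\phi(q),q\rangle\to0,\qquad\|\phi(q)\|_\infty\to0\quad\text{in probability.}\tag{16}$$

A coordinate survives rounding only if $\sqrt n|q_i|\ge1/(2\tau_n(q))$, and this level tends to infinity in probability. The sum of $q_i^2$ over the coordinates with $\sqrt n|q_i|\ge M$ has mean at most $3/M^2$. The Cauchy–Schwarz inequality gives the first limit. Next, the number of coordinates with $|q_i|>\|q\|_\infty/2$ tends to infinity in probability. Each of them is rounded to an absolute value of at least $\alpha/2$, while no rounded coordinate exceeds $\alpha$. This gives the second limit.

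Let $\delta_j$ be the distance from the $j$th column of $\overline H$ to the span of the others, and put $\delta_j=0$ if $H$ is singular. In the nonsingular case, $\|\overline H^{-1}\|_F^2=\sum_j\delta_j^{-2}$. By (1) and the inequality between the harmonic and arithmetic means,

$$n\operatorname{cm}(D)^2\le\frac1n\sum_j\delta_j^2.$$

Fix $\varepsilon\in(0,1)$ and let $d=\lceil\varepsilon n\rceil$. Put $\Theta=\phi\phi^T$ and $\Sigma=\mathbb E(\Theta(q_n)\mid\mathcal F_{n-d})$. Let $\Pi$ be an $\mathcal F_{n-d}$-measurable orthogonal projection of rank $d$ that annihilates $h_1,\dots,h_{n-d}$. Then $\delta_n\le\|\Pi\phi(q_n)\|$, and exchangeability gives

$$\mathbb E[n\operatorname{cm}(D)^2]\le\mathbb E\operatorname{tr}(\Pi\Sigma)\le\bigl(d\,\mathbb E\|\Sigma\|_F^2\bigr)^{1/2}.\tag{17}$$

Expand $\Theta=\sum_l\Theta_l$ in spherical harmonics. Only even degrees occur, $\Theta_0=I/n$, and $\sum_l\mathbb E\|\Theta_l\|_F^2=1$. Let $q,q'$ be conditionally independent uniform unit vectors in the range of $P_{n-d}$. Their joint law is rotation invariant, and $x=\langle q,q'\rangle$ is distributed as a coordinate on $\mathbb S^{d-1}$. The Funk–Hecke formula gives

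$$\mathbb E\|\Sigma\|_F^2=\mathbb E\operatorname{tr}\bigl(\Theta(q)\Theta(q')\bigr)=\sum_l\mathbb EG_l(x)\;\mathbb E\|\Theta_l\|_F^2,$$

where $G_l$ is the Gegenbauer polynomial normalized by $G_l(1)=1$. Laplace's formula states that $G_l(x)=\mathbb E_y(x+\mathrm i\sqrt{1-x^2}\,y)^l$, where $y$ is a coordinate on $\mathbb S^{n-2}$. The squared modulus of the base is at most $\min\{1,x^2+y^2\}$. So $|\mathbb EG_2(x)|\le C/d$, and $|\mathbb EG_l(x)|\le C/d^2$ for all $l\ge4$.

It remains to bound $\mathbb E\|\Theta_2\|_F^2$. The diagonal contributes at most $\sum_i\mathbb E\phi_i^4\le\mathbb E\|\phi\|_\infty^2$. By sign symmetry, the $(i,j)$ entry of $\Theta_2$ for $i\ne j$ is a multiple of $q_iq_j$, and its mean square is $n(n+2)(\mathbb E\,\phi_iq_i\phi_jq_j)^2$. Since $\phi_iq_i\ge0$, permutation symmetry gives

$$0\le\mathbb E\,\phi_iq_i\phi_jq_j\le\frac{\mathbb E\langle\phi,q\rangle^2}{n(n-1)}.$$

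By (16), $\mathbb E\|\Theta_2\|_F^2\to0$. Hence $d\,\mathbb E\|\Sigma\|_F^2\to\varepsilon$. Since $\varepsilon$ is arbitrary, (17) proves the lemma. □

These results combine to answer the question of the Introduction.

**Theorem 6.1** *Let $Q$ be Haar, let $\alpha=\alpha_n$ be positive integers, and put $\gamma_n:=\alpha_n/\sqrt{2\log n}$.*

(a) *Suppose that $\gamma_n\to\gamma\in(0,\infty)$, and put $a=a(\gamma)$. Then $\sigma_{\min}(\overline H)\to\sigma_-(a)$ and $\sigma_{\max}(\overline H)\to\sigma_+(a)$ in probability. For every $\eta>0$, w.h.p.,*

$$\sigma_-(a)-\eta\le\sqrt n\,\operatorname{cm}(D)\le\sqrt{\max\{2a^2-1,0\}}+\eta .$$

(b) *If $\alpha\ge30\sqrt{\log n}$, then w.h.p. $\|\overline H-Q\|\le60\sqrt{\log n}/\alpha$.*

(c) *If $\liminf\gamma_n>\gamma_*$, there is a constant $c>0$ such that w.h.p. $\operatorname{cm}(D)\ge c/\sqrt n$ and $\overline H$ has condition number at most $1/c$.*

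(d) *If $\limsup\gamma_n\le\gamma_*$, then $\sqrt n\,\operatorname{cm}(D)\to0$ and the condition number of $\overline H$ tends to infinity, both in probability.*

*Proof* For (a), the bounds (15) and Lemma 6.1 allow us to apply Theorem 5.1 with $J=[\gamma/\sqrt2,\gamma]$. This gives the limits of the singular values, and (1) gives the lower bound on the cosine measure.

For the upper bound, put $\zeta:=\int x^{-1}d\nu_a(x)\in(0,\infty]$. By weak convergence, $n^{-1}\|\overline H^{-1}\|_F^2$ w.h.p. exceeds any fixed number below $\zeta$. If $\zeta<\infty$, letting $\lambda\uparrow0$ in (3) gives $\Lambda(-\zeta)=0$, that is, $(a^2-b^2)\zeta=1$. In either case $1/\zeta\le\max\{2a^2-1,0\}$, and (1) applies.

For (b), write $H=QT+E$ with $T=\operatorname{diag}(\alpha/\|q_j\|_\infty)$. Lemma 3.1, applied to $2E$ with $\delta=1$, gives $\|E\|\le5\sqrt n$ w.h.p. By (15), w.h.p. $\|T^{-1}\|\le3\sqrt{\log n}/(\alpha\sqrt n)$. Thus

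$$\|HT^{-1}-Q\|\le\xi:=15\sqrt{\log n}/\alpha\le1/2.$$

The columns of $HT^{-1}$ have lengths in $[1-\xi,1+\xi]$. Normalizing them gives $\|\overline H-Q\|\le2\xi/(1-\xi)\le4\xi$.

For (c) and (d), it suffices to consider subsequences along which $\gamma_n\to\gamma\in[0,\infty]$. On $[\gamma_0,\infty)$ with $\gamma_0>\gamma_*$, the functions $\sigma_\pm(a(\gamma))$ are continuous and positive, and they tend to one at infinity. They are therefore bounded above and away from zero, so (c) follows from (a), (b), and (1). The first claim in (d) follows from (a) when $0<\gamma\le\gamma_*$, and from Lemma 6.2 when $\gamma=0$. The second follows from (1) and $\sigma_{\max}(\overline H)\ge1$. □

Solving $a(\gamma_*)^2=1/2$ numerically gives $\gamma_*\approx0.3324$. The threshold is thus $\alpha=c_*\sqrt{\log n}$ with $c_*=\sqrt2\,\gamma_*\approx0.470$. The proofs use only $\gamma_*>0.3$. Table 1 evaluates the limits in Theorem 6.1(a).

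**Table 1** Limiting values for $\alpha\sim\gamma\sqrt{2\log n}$

| $\gamma$ | $a^2$ | $\sigma_-$ | $\sigma_+$ | Condition number |
|---|---|---|---|---|
| $\gamma_*$ | 0.500 | 0 | 1.84 | $\infty$ |
| 0.4 | 0.632 | 0.10 | 1.74 | 17.7 |
| 0.5 | 0.746 | 0.24 | 1.64 | 6.7 |
| 1 | 0.923 | 0.59 | 1.37 | 2.3 |
| 2 | 0.980 | 0.79 | 1.20 | 1.5 |

## 7 Conclusions

The rounding step of QrMads has two different scales. To produce a basis from every orthogonal matrix, the ratio of poll size to mesh size must be of order $n$. To produce a well-conditioned basis from a Haar matrix with high probability, a ratio of $(c_*+\eta)\sqrt{\log n}$ suffices for any fixed $\eta>0$, and the constant $c_*$ cannot be lowered. Above this threshold a typical direction may be turned by almost $45^\circ$, while the cosine measure keeps its optimal order.

This suggests running QrMads on a much coarser mesh and testing each rounded basis before it is used. Proposition 2.1 shows that such a test cannot simply be omitted. Whether the change improves performance is a matter for numerical study. It also remains open whether the rounded matrix is nonsingular with high probability below the threshold, and whether $\sqrt n\,\operatorname{cm}(D)$ converges when $\gamma_n$ has a finite limit above it.
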